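\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{bm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Piecewise Constant Policies for Multiclass Fluid Queueing Networks: An Elementary Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Bertsimas and Kim: a multiclass fluid queueing network (MFQNET) has an optimal policy that is constant on the regions cut out by finitely many hyperplanes through the origin. We break ties between optimal trajectories lexicographically and show, by one exchange argument, that the selected trajectory runs through a fixed finite list of velocities in a fixed order. Its cost is then a convex quadratic function of the switching times, and the hyperplanes follow from convexity. The proof uses no maximum principle, no dual problem and no nondegeneracy assumption. It covers the boundary of the state space and applies to robust MFQNETs as well.
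\end{abstract}

\section{Introduction}
\label{sec:intro}

In a multiclass queueing network, several classes of jobs compete for the same servers, and a controller decides which class each server works on. Multiclass fluid queueing networks (MFQNETs) replace the random flow of jobs by its mean. They are a standard tool for proving stability \citep{dai1995} and for designing scheduling rules \citep{meyn2007}.

For specific networks, \citet{abr1995} compute optimal fluid policies and find linear switching curves. \citet{moss1982} had earlier constructed feedback laws on polyhedral cones for fluid routing problems. The statement for general MFQNETs is Theorem 1 of \citet{bk2023}, who use it to justify learning the optimal policy with decision trees. Their argument rests on the maximum principle with state constraints, on a result of \citet{avram1997} that the costate is piecewise linear with breakpoints at the depletion times, and on an algorithm from the same work. The finiteness of the number of switches enters through these results.

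A second route to such structure is the theory of continuous linear programs. \citet{anp1983} and \citet{pullan1995} establish optimal solutions with finitely many breakpoints. \citet{weiss2008} and \citet{sw2014,sw2015} describe optimal solutions by finite sequences of bases along which the cost rate is monotone. The closest results to ours are Theorems 3.1 and 3.7 of \citet{sw2015}: an optimal base sequence exists, and the boundary data and horizons for which a given sequence is optimal form a convex polyhedral cone. This route requires a dual problem, strong duality, and either nondegeneracy or a perturbation that restores it. To obtain a policy from it, one must also choose the solutions for different initial states consistently.

In this paper, we prove the theorem of Bertsimas and Kim directly from the definition of the problem. Apart from basic facts about polytopes, we use only the Arzel\`a--Ascoli theorem and the finite-dimensional separating hyperplane theorem.

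\noindent
Our contributions are the following.
\begin{enumerate}
\item We show by an exchange argument that one finite ordered list of velocities serves for all initial states and all horizons (Lemma \ref{lem:sorted}). This step replaces the costate and duality theory.
\item We deduce the theorem from the convexity of the cost in the switching times (Lemma \ref{lem:convex} and Theorem \ref{th:main}). We never solve for these times, so degenerate data need no separate treatment.
\item We make precise how large the horizon must be. For shorter horizons, we show that a stationary optimal policy can fail to exist, and that the theorem holds once the remaining time is added to the state.
\end{enumerate}

Several of our devices are borrowed. Lexicographic tie-breaking goes back to \citet{dow1955}, and decomposing a vector into elementary vectors with conforming signs is a familiar idea \citep{rockafellar1969}. The monotonicity of the cost rate appears in \citet{weiss2008} and \citet{sw2014}. \citet{luo1998} treat breakpoints as variables of a quadratic program, and grouping parameters by their active constraints is standard in parametric quadratic programming \citep{bemporad2002}. What we add is the exchange argument in the form given here, and the way it combines with these devices into a short proof.

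Section \ref{sec:background} states the control problem and collects the elementary facts we need. Section \ref{sec:main} proves the theorem, works out an example and treats robust MFQNETs. Section \ref{sec:conclusion} concludes.

\paragraph{Notational conventions} Vectors and matrices are set in boldface, and $\le$ between vectors is entrywise. We write $\bm{e}=(1,\dots,1)$, $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. A cone is a set closed under multiplication by positive scalars. It need not be topologically closed or contain the origin. Piecewise linear functions have finitely many pieces.

\section{Background}
\label{sec:background}

In this section, we state the control problem in terms of its set of velocities. We then recall the lexicographic order and a separation lemma.

\subsection{The MFQNET Control Problem}
\label{sec:fluid}

The network has $n$ classes and $m$ servers, with arrival rates $\bm{\lambda}\ge\bm{0}$, service rates $\bm{\mu}>\bm{0}$ and holding costs $\bm{c}\ge\bm{0}$. Processed fluid of class $j$ either leaves or becomes fluid of one other class $i$. In the latter case the routing matrix $\bm{R}$ has $r_{ij}=1$, and its remaining entries are zero. Each class belongs to one server, and $\bm{D}\in\{0,1\}^{m\times n}$ records this assignment. With
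\[
\bm{A}=-(\bm{I}-\bm{R})\operatorname{diag}(\bm{\mu}),\qquad U=\{\bm{u}\ge\bm{0}:\bm{D}\bm{u}\le\bm{e}\},
\]
the control problem, over measurable controls, is
\begin{equation}
\label{eq:fluid}
\begin{aligned}
\min_{\bm{u}(\cdot),\,\bm{x}(\cdot)}\quad & \int_0^T \bm{c}^{\top}\bm{x}(t)\,dt\\
\text{s.t.}\quad & \bm{x}(t)=\bm{x}_0+\int_0^t\big(\bm{A}\bm{u}(s)+\bm{\lambda}\big)\,ds, && \forall t\in[0,T],\\
& \bm{u}(t)\in U,\quad \bm{x}(t)\ge\bm{0}, && \forall t\in[0,T].
\end{aligned}
\end{equation}
As in \citet{bk2023}, $\bm{A}$ is invertible and the loads satisfy $-\bm{D}\bm{A}^{-1}\bm{\lambda}<\bm{e}$.

Let $F=\{\bm{A}\bm{u}+\bm{\lambda}:\bm{u}\in U\}$ be the polytope of velocities. The only property of $F$ that we use is
\begin{equation}
\label{eq:drain}
\text{for every }\bm{x}\ge\bm{0}\text{ there is }\epsilon>0\text{ with }-\epsilon\bm{x}\in F.
\end{equation}
To verify it, note that a routing cycle would make $\bm{I}-\bm{R}$ singular. Hence $\bm{R}^n=\bm{0}$, and $-\bm{A}^{-1}=\operatorname{diag}(\bm{\mu})^{-1}(\bm{I}+\bm{R}+\dots+\bm{R}^{n-1})$ is nonnegative. The control $-\bm{A}^{-1}(\bm{\lambda}+\epsilon\bm{x})$ therefore lies in $U$ for small $\epsilon$, and its velocity is $-\epsilon\bm{x}$. In particular, $\bm{0}\in F$.

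A \emph{path} is a function $\bm{x}(\cdot)\ge\bm{0}$ on an interval such that $\bm{x}(t)-\bm{x}(s)\in(t-s)F$ whenever $s\le t$. Every feasible trajectory is a path, because $F$ is closed and convex. Conversely, every piecewise linear path is produced by a piecewise constant control.

A (stationary) \emph{policy} is a map $\bm{\pi}:\mathbb{R}^n_{\ge0}\to U$. A piecewise linear path \emph{follows} $\bm{\pi}$ if its right derivative at every time $t$ is $\bm{A}\bm{\pi}(\bm{x}(t))+\bm{\lambda}$. At most one such path starts from a given state, since two that agree at time $t$ also agree just after $t$.

\citet{bk2023} take $T$ large enough for the network to be emptied, and they work with optimal trajectories that do empty it. Accordingly, we read their assumption as saying that Problem \eqref{eq:fluid} has an optimal solution with $\bm{x}(T)=\bm{0}$. We will prove that this holds for all large $T$. If one asks only that some feasible control empty the network, there may be no stationary optimal policy at all (Section \ref{sec:example}). Proposition \ref{prop:horizon} covers those horizons too.

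\subsection{Lexicographic Order and Separation}
\label{sec:order}

For $\bm{x},\bm{y}\in\mathbb{R}^n$, we write $\bm{x}\prec\bm{y}$ if $(\bm{c}^{\top}\bm{x},x_1,\dots,x_n)$ is smaller than $(\bm{c}^{\top}\bm{y},y_1,\dots,y_n)$ in the first entry where they differ. This is a total order. Its inequalities can be added, and multiplied by positive scalars, exactly as for real numbers. Since $\bm{c}\ge\bm{0}$, every $\bm{x}\ge\bm{0}$ satisfies $\bm{x}\succeq\bm{0}$. We need two further properties.
\begin{enumerate}
\item[{\bf (O1)}] A continuous map from a nonempty compact space to $\mathbb{R}^n$ attains a $\preceq$-least value. To find it, minimize the $n+1$ entries one after another.
\item[{\bf (O2)}] If $\bm{x}(\cdot)$ and $\bm{y}(\cdot)$ are distinct continuous functions on $[0,T]$, $T>0$, and $\bm{y}(t)\preceq\bm{x}(t)$ for all $t$, then $\int_0^T\bm{y}\,dt\prec\int_0^T\bm{x}\,dt$. Indeed, the first of the $n+1$ entries of $\bm{x}-\bm{y}$ that is not identically zero is continuous and nonnegative, so its integral is positive.
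\end{enumerate}

The next lemma is a form of the classical lexicographic separation of convex sets; see \citet{klee1956}.

\begin{lemma}
\label{lem:separation}
For finitely many pairwise disjoint convex cones in a finite-dimensional Euclidean space, there are nonzero vectors $\bm{h}_1,\dots,\bm{h}_L$ such that points of different cones have different sign patterns $(\operatorname{sign}\bm{h}_l^{\top}\bm{x})_{l\in[L]}\in\{-1,0,1\}^L$.
\end{lemma}

\begin{proof}
It suffices to treat two nonempty cones $C$ and $C'$. We use induction on the dimension; in dimension zero there is no such pair. The separating hyperplane theorem gives $\bm{h}\ne\bm{0}$ with $\bm{h}^{\top}\bm{x}\le\bm{h}^{\top}\bm{x}'$ for all $\bm{x}\in C$ and $\bm{x}'\in C'$. Scaling either point toward the origin gives $\bm{h}^{\top}\bm{x}\le0\le\bm{h}^{\top}\bm{x}'$. The two signs therefore differ unless both points lie in $\bm{h}^{\perp}$, and we apply the induction hypothesis to $C\cap\bm{h}^{\perp}$ and $C'\cap\bm{h}^{\perp}$.
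\end{proof}

\section{Sorted Paths for the Optimal Control of MFQNETs}
\label{sec:main}

In this section, we prove the main theorem and illustrate the construction on a tandem network. We then extend the result to robust MFQNETs.

\subsection{Theoretical Results}
\label{sec:theory}

Fix $\bm{x}_0\ge\bm{0}$ and $T>0$. The paths on $[0,T]$ that start at $\bm{x}_0$ include the constant path, share a Lipschitz constant, and are closed under uniform limits. By the Arzel\`a--Ascoli theorem and (O1), one of them minimizes the vector
\[
\bm{J}(\bm{x})=\int_0^T\bm{x}(t)\,dt
\]
in the order $\preceq$. We call such a path \emph{minimal}. In particular, a minimal path minimizes the cost $\bm{c}^{\top}\bm{J}$.

Intersect $F$ with each of the $2^n$ closed orthants, and list the vertices of all the resulting polytopes as
\[
\bm{w}_1\prec\bm{w}_2\prec\dots\prec\bm{w}_N.
\]
This list does not depend on $\bm{x}_0$ or $T$. Its convex hull is $F$, and $N\ge2$ by \eqref{eq:drain}. A path is \emph{sorted} if there are times $0=t_0\le t_1\le\dots\le t_N=T$ such that its velocity on $(t_{k-1},t_k)$ is $\bm{w}_k$. The following lemma is the main step.

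\begin{lemma}
\label{lem:sorted}
Every minimal path is sorted.
\end{lemma}

\begin{proof}
Let $\bm{x}$ be minimal. For each $k\in[N]$, use (O1) to choose a time $s_k$ at which $\bm{x}(t)-t\bm{w}_k$ is least. This gives a supporting line with velocity $\bm{w}_k$:
\[
\bm{\ell}_k(t):=\bm{x}(s_k)+(t-s_k)\bm{w}_k\preceq\bm{x}(t),\qquad\forall t\in[0,T].
\]
Every $\bm{v}\in F$ satisfies $\bm{w}_1\preceq\bm{v}\preceq\bm{w}_N$, so we may take $s_1=0$ and $s_N=T$. Adding $\bm{\ell}_k(s_{k+1})\preceq\bm{x}(s_{k+1})$ and $\bm{\ell}_{k+1}(s_k)\preceq\bm{x}(s_k)$ gives $(s_{k+1}-s_k)(\bm{w}_{k+1}-\bm{w}_k)\succeq\bm{0}$. Hence $s_k\le s_{k+1}$.

We build a path $\bm{y}$ that agrees with $\bm{x}$ at every $s_k$. If $s_k<s_{k+1}$, the mean velocity of $\bm{x}$ on $[s_k,s_{k+1}]$ lies in $F\cap O$ for some closed orthant $O$. Write it as a convex combination of the vertices of $F\cap O$. Let $\bm{y}$ use these vertices as velocities in increasing order, each for the fraction of the interval given by its weight. They all lie in $O$, so each coordinate of $\bm{y}$ moves monotonically between two nonnegative values. Thus $\bm{y}$ is a path.

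For each $k<N$, there is a time $t_k\in[s_k,s_{k+1}]$ such that, within this interval, $\bm{y}$ uses velocities $\preceq\bm{w}_k$ before $t_k$ and velocities $\succeq\bm{w}_{k+1}$ after $t_k$. Integrating forward from $s_k$ and backward from $s_{k+1}$, we obtain
\[
\bm{y}\preceq\bm{\ell}_k\preceq\bm{x}\quad\text{on }[s_k,t_k],\qquad
\bm{y}\preceq\bm{\ell}_{k+1}\preceq\bm{x}\quad\text{on }[t_k,s_{k+1}].
\]
By (O2) and minimality, $\bm{y}=\bm{x}$, so all these inequalities are equalities. With $t_0=0$ and $t_N=T$, this says that $\bm{x}=\bm{\ell}_k$ on $[t_{k-1},t_k]$ for every $k\in[N]$.
\end{proof}

A minimal path is thus piecewise linear, and so it solves Problem \eqref{eq:fluid}. We encode a sorted path by its \emph{schedule} $\bm{p}=(\bm{x}_0,t_1,\dots,t_N)$, where $t_N=T>0$. Such a vector is a schedule exactly when it satisfies the homogeneous linear inequalities
\begin{equation}
\label{eq:schedule}
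\bm{x}_0\ge\bm{0},\qquad t_k\ge t_{k-1},\qquad \bm{x}_0+\sum_{j=1}^{k}(t_j-t_{j-1})\bm{w}_j\ge\bm{0},\qquad\forall k\in[N].
\end{equation}
The \emph{type} of a schedule is the set of scalar inequalities in \eqref{eq:schedule} that hold with equality. There are finitely many types. The type determines the initial velocity, which is $\bm{w}_k$ for the first $k$ with $t_k>t_{k-1}$.

\begin{lemma}
\label{lem:convex}
Each pair $(\bm{x}_0,T)$ has exactly one minimal path. The pairs whose minimal schedule has a given type form a convex cone.
\end{lemma}

\begin{proof}
Let $\bm{d}_k=\bm{w}_{k+1}-\bm{w}_k\succ\bm{0}$. The path with schedule $\bm{p}$ is $\bm{x}_0+t\bm{w}_1+\sum_{k<N}(t-t_k)^+\bm{d}_k$, so
\begin{equation}
\label{eq:cost}
\bm{J}(\bm{p})=t_N\bm{x}_0+\tfrac12t_N^2\bm{w}_1+\tfrac12\sum_{k<N}(t_N-t_k)^2\bm{d}_k.
\end{equation}
Let $\bm{z}\neq\bm{0}$ be a shift that adds $z_k$ to $t_k$ for $k<N$ and leaves $\bm{x}_0$ and $t_N$ unchanged. Then
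\[
\bm{\Delta}(\bm{p},\bm{z}):=\bm{J}(\bm{p}+\bm{z})-\bm{J}(\bm{p})=\sum_{k<N}\Big(\tfrac12z_k^2-z_k(t_N-t_k)\Big)\bm{d}_k.
\]
This expression is affine in $\bm{p}$. Since $\sum_k z_k^2\bm{d}_k\succ\bm{0}$, it also satisfies $\bm{\Delta}(\bm{p},\epsilon\bm{z})\prec\epsilon\bm{\Delta}(\bm{p},\bm{z})$ for $0<\epsilon<1$.

Let $\bm{p}$ and $\bm{q}$ be minimal schedules of the same type, and let $\theta\in[0,1]$. Then $\bm{r}=\theta\bm{p}+(1-\theta)\bm{q}$ is a schedule of that type too. Let $\bm{r}+\bm{z}$ be any other schedule with the same initial state and horizon as $\bm{r}$. The shift $\bm{z}$ satisfies those inequalities of \eqref{eq:schedule} that are tight at $\bm{r}$, and the remaining ones are strict at $\bm{p}$ and $\bm{q}$. Hence $\bm{p}+\epsilon\bm{z}$ and $\bm{q}+\epsilon\bm{z}$ are schedules for small $\epsilon>0$, and minimality gives
\[
\bm{0}\preceq\theta\bm{\Delta}(\bm{p},\epsilon\bm{z})+(1-\theta)\bm{\Delta}(\bm{q},\epsilon\bm{z})=\bm{\Delta}(\bm{r},\epsilon\bm{z})\prec\epsilon\bm{\Delta}(\bm{r},\bm{z}).
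\]
Thus $\bm{J}(\bm{r})\prec\bm{J}(\bm{r}+\bm{z})$. By Lemma \ref{lem:sorted}, $\bm{r}$ describes the only minimal path for its initial state and horizon. This proves convexity, and the case $\bm{p}=\bm{q}$ proves uniqueness. Finally, multiplying schedules by $\alpha>0$ preserves their types and multiplies $\bm{J}$ by $\alpha^2$, so it preserves minimality.
\end{proof}

We can now prove Theorem 1 of \citet{bk2023}, which we state in the following precise form.

\begin{theorem}
\label{th:main}
There are a policy $\bm{\pi}$ and nonzero vectors $\bm{h}_1,\dots,\bm{h}_L\in\mathbb{R}^n$ with the following properties.
\begin{enumerate}
\item[{\bf (a)}] The control $\bm{\pi}(\bm{x})$ depends only on the signs of $\bm{h}_1^{\top}\bm{x},\dots,\bm{h}_L^{\top}\bm{x}$.
\item[{\bf (b)}] From every $\bm{x}_0\ge\bm{0}$, a piecewise linear path $\bm{x}^*_{\bm{x}_0}$ on $[0,\infty)$ follows $\bm{\pi}$ and is eventually zero. It is optimal for Problem \eqref{eq:fluid} for all sufficiently large $T$, and for every $T$ at which the problem has an optimal solution that ends at $\bm{0}$.
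\end{enumerate}
\end{theorem}

\begin{proof}
We first show that minimal paths empty the network when $T$ is large. For small $\eta>0$, the vector $\bm{c}+(\eta,\eta^2,\dots,\eta^n)$ is positive and has a negative inner product with every $\bm{w}_k\prec\bm{0}$. Let $\bm{g}$ be a positive multiple of it such that $\bm{g}^{\top}\bm{w}_k\le-2$ for all these $k$. Call a horizon $T>0$ \emph{long} for $\bm{x}_0$ if $T\ge\bm{g}^{\top}\bm{x}_0$.

Let $\bm{x}$ be the minimal path for a long horizon. By Lemma \ref{lem:sorted}, it uses velocities $\prec\bm{0}$ up to some time $\tau$ and velocities $\succeq\bm{0}$ afterwards. From $0\le\bm{g}^{\top}\bm{x}(\tau)\le\bm{g}^{\top}\bm{x}_0-2\tau$ we get $\tau\le\bm{g}^{\top}\bm{x}_0/2<T$. By \eqref{eq:drain}, for some $\epsilon>0$ we may continue from time $\tau$ along $(1-\epsilon(t-\tau))^+\bm{x}(\tau)$ instead, and
\[
(1-\epsilon(t-\tau))^+\bm{x}(\tau)\preceq\bm{x}(\tau)\preceq\bm{x}(t),\qquad\forall t\in[\tau,T].
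\]
By (O2) and minimality, equality holds throughout. Hence $\bm{x}$ vanishes on $[\tau,T]$.

Next, we define the policy. The minimal paths for two long horizons both vanish from time $\bm{g}^{\top}\bm{x}_0/2$ on. Truncation or extension by zero makes each a competitor of the other without changing $\bm{J}$, so they coincide by uniqueness. They define one path $\bm{x}^*_{\bm{x}_0}$ on $[0,\infty)$, which is optimal for every long horizon. Fix $\bm{u}_k\in U$ with $\bm{A}\bm{u}_k+\bm{\lambda}=\bm{w}_k$, and set
\[
\bm{\pi}(\bm{x}_0)=\bm{u}_k\quad\text{if the initial velocity of }\bm{x}^*_{\bm{x}_0}\text{ is }\bm{w}_k.
\]
Every tail of a minimal path is minimal, since otherwise we could replace it with a better one. Taking $T$ large, we see that $\bm{x}^*_{\bm{x}_0}(s+\cdot)=\bm{x}^*_{\bm{x}'}(\cdot)$ for every $s\geq 0$, where $\bm{x}'=\bm{x}^*_{\bm{x}_0}(s)$. Therefore $\bm{x}^*_{\bm{x}_0}$ follows $\bm{\pi}$.

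If some horizon $T$ has an optimal trajectory $\bm{y}$ with $\bm{y}(T)=\bm{0}$, extend $\bm{y}$ by zero to a long horizon $T'\ge T$. Then
\[
\int_0^T\bm{c}^{\top}\bm{x}^*_{\bm{x}_0}\,dt\le\int_0^{T'}\bm{c}^{\top}\bm{x}^*_{\bm{x}_0}\,dt\le\int_0^{T'}\bm{c}^{\top}\bm{y}\,dt=\int_0^{T}\bm{c}^{\top}\bm{y}\,dt,
\]
which completes the proof of (b).

For (a), group the states $\bm{x}_0\ne\bm{0}$ by the type of their minimal schedule for the long horizon $T=\bm{g}^{\top}\bm{x}_0$. This horizon is linear in $\bm{x}_0$, so each group is a convex cone by Lemma \ref{lem:convex}. Together with $\{\bm{0}\}$, these finitely many cones partition $\mathbb{R}^n_{\ge0}$. The policy is constant on each of them, because the type determines the initial velocity. Lemma \ref{lem:separation} now provides $\bm{h}_1,\dots,\bm{h}_L$.
\end{proof}

Since zero counts as a sign, the theorem specifies the control on the hyperplanes themselves and at states with empty classes. It also gives the property of decision trees on which the learning method of \citet{bk2023} relies.

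\begin{corollary}
\label{cor:tree}
A finite classification tree with hyperplane splits represents the optimal policy $\bm{\pi}$ exactly on $\mathbb{R}^n_{\ge0}$.
\end{corollary}

\begin{proof}
The tests $\bm{h}_l^{\top}\bm{x}\le0$ and $-\bm{h}_l^{\top}\bm{x}\le0$, $l\in[L]$, determine the sign pattern of $\bm{x}$.
\end{proof}

The next proposition is not needed for Theorem \ref{th:main}. It completes the description of the role of $T$.

\begin{proposition}
\label{prop:horizon}
\leavevmode
\begin{enumerate}
\item[{\bf (a)}] The path $\bm{x}^*_{\bm{x}_0}$ is optimal for every horizon $T$ such that it vanishes on $[T,\infty)$.
\item[{\bf (b)}] There is a map $\tilde{\bm{\pi}}(\bm{x},T)$, depending only on the signs of finitely many linear forms in $(\bm{x},T)$, such that the feedback $\bm{u}(t)=\tilde{\bm{\pi}}(\bm{x}(t),T-t)$, $t<T$, is optimal for every $\bm{x}_0\ge\bm{0}$ and every $T>0$.
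\end{enumerate}
\end{proposition}

\begin{proof}
For (a), let $\bm{y}$ be any path from $\bm{x}_0$ on $[0,T]$, and choose $\epsilon>0$ with $-\epsilon\bm{y}(T)\in F$. For $\theta\in(0,1)$, the path $(1-\theta)\bm{x}^*_{\bm{x}_0}+\theta\bm{y}$ ends at $\theta\bm{y}(T)$. Continue it with velocity $-\epsilon\bm{y}(T)$ until it reaches the origin, and keep it there. Comparing it with $\bm{x}^*_{\bm{x}_0}$ over a sufficiently long horizon gives
\[
0\le\theta\int_0^T\bm{c}^{\top}(\bm{y}-\bm{x}^*_{\bm{x}_0})\,dt+\frac{\theta^2}{2\epsilon}\,\bm{c}^{\top}\bm{y}(T).
\]
Divide by $\theta$ and let $\theta\to0$.

For (b), let $\tilde{\bm{\pi}}(\bm{x}_0,T)=\bm{u}_k$ if the minimal path for $(\bm{x}_0,T)$ starts with velocity $\bm{w}_k$. Minimal paths are unique and their tails are minimal, so they obey this feedback. Lemmas \ref{lem:separation} and \ref{lem:convex} provide the linear forms.
\end{proof}

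\subsection{Example}
\label{sec:example}

Consider two servers in tandem, each with one class, and let $\bm{\lambda}=\bm{0}$, $\bm{\mu}=(1,2)$ and $\bm{c}=(1,2)$. The velocity is $(-u_1,u_1-2u_2)$ with $\bm{u}\in[0,1]^2$. Table \ref{table:tandem} gives the ordered list.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
$k$ & 1 & 2 & 3 & 4 & 5\\
\midrule
$\bm{w}_k$ & $(0,-2)$ & $(-1,-1)$ & $(-1,0)$ & $(0,0)$ & $(-1,1)$\\
$\bm{u}_k$ & $(0,1)$ & $(1,1)$ & $(1,\frac12)$ & $(0,0)$ & $(1,0)$\\
$\bm{c}^{\top}\bm{w}_k$ & $-4$ & $-3$ & $-1$ & $0$ & $1$\\
\bottomrule
\end{tabular}
\caption{Ordered velocities of the tandem network.}
\label{table:tandem}
\end{table}

For a long horizon, the minimal path from $(a,b)$ reaches the origin at time $t_3$. This forces $t_2=b-t_1$ and $t_3=a+t_1$, and the cost is
\[
\tfrac12\big[t_1^2+2(b-t_1)^2+(a+t_1)^2\big].
\]
The minimizer over $t_1\ge0$ is $t_1=(2b-a)^+/4$, and it satisfies $t_1\le t_2\le t_3$. The policy therefore uses $\bm{u}_1$ if $x_1<2x_2$, $\bm{u}_2$ if $0<2x_2\le x_1$, $\bm{u}_3$ if $x_2=0<x_1$, and $\bm{u}_4$ at the origin.

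The same network explains our reading of the assumption on $T$. Let $T=1$ and $\bm{x}_0=(1,b)$ with $0\le b\le1$. The constant velocity $(-1,-b)\in F$ empties the network by time $T$. No control can make $x_1$ negative on $[0,1]$, so in a sorted path $\bm{w}_4$ and $\bm{w}_5$ can be replaced by the cheaper $\bm{w}_3$. By \eqref{eq:cost}, it remains to minimize $(1-t_1)^2+2(1-t_2)^2$ subject to $0\le t_1\le t_2$ and $t_1+t_2\le b$. The unique solution is $t_1=(2b-1)^+/3$ and $t_2=b-t_1$.

This path is the only optimal trajectory. Indeed, Lemma \ref{lem:sorted} and its proof also hold for the order defined by $(\bm{c}^{\top}\bm{x},-x_1,-x_2)$. That order ranks the $\bm{w}_k$ in the same way, so it selects the same path. Among optimal trajectories, this path thus has both the least and the greatest $\bm{J}$. All of them are then minimal, and Lemma \ref{lem:convex} gives uniqueness.

From $(1,1)$, Server 1 idles until time $1/3$, and the path passes through $(1,2/5)$ at time $3/10$. From the initial state $(1,2/5)$, Server 1 starts working at once. Hence no stationary policy is optimal for $T=1$ from both initial states, although both can be emptied by time $T$.

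\subsection{Extension to Robust MFQNETs}
\label{sec:robust}

In the robust model of \citet{robustfluid}, which \citet{bk2023} also consider, the velocity is again an affine function of the control. The control satisfies finitely many linear inequalities, which involve auxiliary variables that enter neither the dynamics nor the cost. Projecting out these variables leaves a polytope of controls that contains $\bm{0}$. The robust problem is therefore a case of the following result.

\begin{corollary}
\label{cor:robust}
In Problem \eqref{eq:fluid}, let $\bm{A}$ be any matrix, let $U$ be any polytope containing $\bm{0}$, and let $\bm{\lambda},\bm{c}\ge\bm{0}$. If every initial state can be emptied in finite time, then Theorem \ref{th:main}, Corollary \ref{cor:tree} and Proposition \ref{prop:horizon} hold.
\end{corollary}

\begin{proof}
The set $F$ is a polytope, so we only need to check \eqref{eq:drain}. A path that empties $\bm{x}\ne\bm{0}$ at time $t$ has mean velocity $-\bm{x}/t\in F$. For $\bm{x}=\bm{0}$, note that $\bm{\lambda}\in F$. If $\bm{\lambda}\ne\bm{0}$, then $F$ also contains a negative multiple of $\bm{\lambda}$ by the first case. Either way, $\bm{0}\in F$.
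\end{proof}

\section{Conclusions}
\label{sec:conclusion}

We gave an elementary proof that MFQNETs have optimal policies that are constant on the regions of a finite arrangement of hyperplanes through the origin. An exchange argument puts the velocities of a lexicographically minimal path in a fixed order. This order makes the cost convex in the switching times, which divides the state space into finitely many convex cones, and separating the cones gives the hyperplanes. The argument uses only a polytope of velocities that allows every state to be drained, so it covers robust networks too. The list of velocities can be exponentially long in $n$, and the proof does not provide a small decision tree or an efficient way to find one.

\end{document}
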